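\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\LL}{\mathbf L}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Newt}{Newt}

\title{Sampling turns feedback equivalence into state equivalence\\ for generic single-input systems of dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much of a nonlinear control system is retained by the Brunovsky forms, that is, by the feedback classes, of its exact sampled-data models. We consider analytic single-input systems with $n\ge3$ states near a linearly controllable equilibrium. We impose explicit nonresonance and nondegeneracy conditions, which involve only the linear and quadratic coefficients and hold for almost all of them. If the zero-order-hold models of such a system are feedback equivalent to those of any other analytic system for all small periods, then the two systems differ only by a change of state coordinates and a reparametrization of the input. No relation between the equivalences at different periods is assumed. In fact, the periods $T,2T,\dots,KT$ suffice, with $K$ depending only on $n$, if $T$ causes neither resonance nor aliasing. The result also holds at each finite order from two on, and for invertible discrete systems. Examples show that it can fail for degenerate systems, even ones that are not linearizable.
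\end{abstract}

\section{Introduction}

A control system with state $x\in\R^n$ and input $u\in\R$ is given either by a differential equation,
\begin{equation}\label{con}
\dot x=F(x,u),\qquad F(0,0)=0,
\end{equation}
or by a recursion,
\begin{equation}\label{dis}
x^+=\Phi(x,u),\qquad \Phi(0,0)=0.
\end{equation}
Two systems of the same kind are \emph{feedback equivalent} if, near the origin, one is carried to the other by an invertible transformation
\begin{equation}\label{tran}
\bar x=\phi(x),\qquad \bar u=\psi(x,u),
\end{equation}
which fixes the origin. When $\psi$ depends on $u$ alone, we call \eqref{tran} a \emph{state transformation} and the systems \emph{state equivalent}. The second relation is much finer. It preserves the eigenvalues of the linear part, whereas every controllable linear system is feedback equivalent to the Brunovsky form \cite{Br}.

Kang and Krener \cite{KK} extended the Brunovsky form to the quadratic terms of \eqref{con}. Jin \cite{Jin} computed quadratic Brunovsky forms of \eqref{con} and \eqref{dis} by a common method and stressed how different the two answers are. Forms of higher degree can be found in \cite{TR} for continuous systems and in \cite{HT} for discrete ones.

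The two classifications meet in digital control. If the input of \eqref{con} is held constant for a period $T$, the state obeys a recursion \eqref{dis}, called the \emph{sampled model} of period $T$. Sampling respects state equivalence. It does not respect feedback equivalence: it can destroy feedback linearizability \cite{Gr,GK}. Arapostathis, Jakubczyk, Lee, Marcus and Sontag \cite{AJLMS}, in the work closest to ours, showed that feedback linearizability of the sampled models for an open set of periods puts strong constraints on \eqref{con}. Chung and Grizzle \cite{CG} proved a similar result for observer forms. Linearizability can be kept approximately \cite{BMN}, or for inexact discretizations \cite{JBM}. All of these works concern equivalence to a linear model. We know of no answer to the general question: when do two nonlinear systems have feedback equivalent sampled models?

In this paper, we answer it for generic single-input systems with $n\ge3$. Consider an analytic system of the form studied in \cite{KK,Jin},
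\begin{equation}\label{quad}
\dot x=Ax+bu+(x^TF_1x,\dots,x^TF_nx)^T+Gxu+O(x,u)^3,
\end{equation}
with symmetric $F_i$ and controllable $(A,b)$. When the eigenvalues $\lambda_i$ of $A$ are simple and nonzero, each small constant input $u$ has an equilibrium near the origin, with eigenvalues $\lambda_i(u)$. Put $\lambda_i'=\lambda_i'(0)$. Our assumptions are the following.
\begin{itemize}
\item[(C1)] $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$.
\item[(C2)] $\lambda_i'\neq0$, and $\lambda_i'\ne\pm\lambda_j'$ for $i\ne j$.
\item[(C3)] $(\lambda_1',\dots,\lambda_n')$ is not a multiple of $(\lambda_1,\dots,\lambda_n)$.
\end{itemize}
They hold for almost all $(A,b,F_i,G)$, and the terms of higher degree are arbitrary. We prove that \emph{an analytic system whose sampled models are feedback equivalent to those of \eqref{quad} for all small periods is state equivalent to \eqref{quad}}. No genericity is required of the second system, and the equivalences may depend on the period in any way.

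Thus the discrete Brunovsky forms, taken over all small periods, retain everything that the continuous Brunovsky form discards, including the poles. In particular, no feedback that moves a pole of such a system can be reproduced exactly by digital feedback at all small periods, even with the help of period-dependent coordinates.

The full statement, Theorem \ref{thm:con}, uses finitely many periods and holds order by order. It follows from a theorem on discrete systems whose input is held for $k$ steps, Theorem \ref{thm:dis}, which we prove in three steps. First, we compute one column of the discrete quadratic Brunovsky form as a function of $k$. Second, we recover the linear and quadratic parts of the system from this function, although its values are known only up to an unknown factor for each $k$. Third, we recover the higher terms one degree at a time.

Section 2 collects standard facts. Discrete systems are treated in Section 3 and continuous systems in Section 4. Section 5 gives an algorithm for the data in (C1)--(C3) and three examples, and Section 6 concludes.

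\section{Review: Brunovsky coordinates and exponential polynomials}

All systems are real and analytic near the origin, and every discrete system \eqref{dis} is assumed to have an invertible matrix $\partial_x\Phi(0,0)$, as sampled models do. We write $O(d)$ for terms of degree at least $d$, and $\partial_v$ for the derivative along a constant vector $v$. Two vectors are \emph{parallel} if their $2\times2$ minors vanish.

For a discrete system $\Sigma$ given by \eqref{dis}, put $z=(x,u)$, $e=(0,1)$, and
\[
\Psi(x,u)=(\Phi(x,u),u),\qquad M=D\Psi(0).
\]
Then $\Psi^k(x,u)=(\Phi_k(x,u),u)$. The system $x^+=\Phi_k(x,u)$, obtained by holding the input for $k$ steps, is denoted by $\Sigma_k$. Objects belonging to a second system $\bar\Sigma$ carry a bar.

A transformation $\chi=(\phi,\psi)$ as in \eqref{tran} carries $\Sigma_k$ to $\bar\Sigma_k$ if $\phi\circ\Phi_k=\bar\Phi_k\circ\chi$. Equivalence \emph{to order $r$} means that the transformed system and the second system agree modulo $O(r+1)$. For $r=\infty$, it means equivalence by formal power series. A state transformation carries $\Sigma$ to $\bar\Sigma$ exactly when it conjugates $\Psi$ to $\bar\Psi$, and it then carries every $\Sigma_k$ to $\bar\Sigma_k$.

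Fix $k$ and put $N=M^k$. The linear part of $\Sigma_k$ is controllable if and only if $e,Ne,\dots,N^ne$ is a basis. In that case, define linear forms $c_j$, which depend on $k$, by
\begin{equation}\label{cj}
c_0(N^ie)=0\quad(0\le i<n),\qquad c_0(N^ne)=1,\qquad c_j=c_0\circ N^j\quad(j\in\mathbb Z).
\end{equation}
Any $n+1$ consecutive $c_j$ are independent. The forms $c_0,\dots,c_{n-1}$ vanish on $e$, so they depend on $x$ only; they are the Brunovsky coordinates. The forms $c_{-1},\dots,c_{n-2}$ vanish on $Ne$.

Nonzero complex numbers $\omega_1,\dots,\omega_s$ are \emph{multiplicatively independent} if $\omega^\alpha\ne1$ for every nonzero $\alpha\in\mathbb Z^s$. We use three classical facts.
\begin{itemize}
\item[(E1)] Let $f(k)$ be a polynomial of degree less than $D$ in $k$ and a Laurent polynomial in $\omega_1^k,\dots,\omega_s^k$, where the exponent of $\omega_i^k$ takes at most $R_i$ values. We say that $f$ has \emph{size} at most $DR_1\cdots R_s$. It satisfies a linear recurrence of that order. Hence, if $f$ has size at most $K$ and vanishes for $k=1,\dots,K$, it vanishes for all $k$.
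\item[(E2)] Distinct sequences $k^l\omega^k$ are linearly independent. Hence, if the $\omega_i$ are multiplicatively independent and $f$ vanishes on an infinite arithmetic progression, the polynomial defining $f$ is zero.
\item[(E3)] The Newton polytope $\Newt(P)$ of a nonzero Laurent polynomial is the convex hull of its exponents. We have $\Newt(PQ)=\Newt(P)+\Newt(Q)$. If $S$ is the support function of $\Newt(P)$ and $w\in\R^n$ has rationally independent entries, then $P(s^{w_1},\dots,s^{w_n})$ is asymptotic to a nonzero multiple of $s^{S(w)}$ as $s\to+\infty$.
\end{itemize}
From now on $n\ge3$, and
\[
K=(n+3)^{3n+3}.
\]

\section{Determination of discrete systems}

\subsection{Feedback equivalent systems}

\begin{definition}
Let $g_0$ be the constant vector field $e$, let $g_k=(\Psi^k)_*g_0$, and let $H(k)=[g_0,g_k](0)$. If $\Sigma_k$ is linearly controllable, we define $a(k)\in\R^{n-1}$ by
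\[
a_j(k)=c_j(H(k)),\qquad j=0,\dots,n-2.
\]
We also define a linear operator on homogeneous polynomial vector fields by
\[
(\LL Z)(z)=MZ(M^{-1}z).
\]
\end{definition}

\begin{description}
\item[Properties of $\LL$.] These follow from the chain rule.
\begin{enumerate}
\item $\partial_{Mv}\LL Z=\LL\,\partial_vZ$.
\item Let $\bar\Psi=(\id+Z_1+O(d+2))\circ\Psi$, where $Z_1$ is homogeneous of degree $d+1\ge2$. Then $\bar\Psi^k=(\id+Z_k+O(d+2))\circ\Psi^k$, and
\begin{equation}\label{Zk}
Z_k=\sum_{i=0}^{k-1}\LL^iZ_1,\qquad \bar g_k=g_k+\partial_{M^ke}Z_k+O(d+1).
\end{equation}
\item Comparing a system with its linear part, write $\Psi=(\id+Z_1+O(3))\circ M$, and let $B$ be the Hessian of the quadratic field $Z_1$. Then
\begin{equation}\label{Hsum}
H(k)=\partial_e\partial_{M^ke}Z_k=\sum_{i=0}^{k-1}M^iB(M^{-i}e,M^{k-i}e).
\end{equation}
\end{enumerate}
\end{description}

If $\chi=(\phi,\psi)$ carries $\Sigma_k$ to $\bar\Sigma_k$ to order $r$, we put $\chi'=(\phi,\psi\circ\Psi^{-k})$. This is again of the form \eqref{tran}, and
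\begin{equation}\label{pair}
\chi'\circ\Psi^k=\bar\Psi^k\circ\chi+O(r+1).
\end{equation}

\begin{lemma}\label{lem:inv}
Let $\Sigma_k$ be linearly controllable, and let $\chi$ carry it to $\bar\Sigma_k$ to order $r\ge2$.
\begin{itemize}
\item[(i)] $\bar\Sigma_k$ is linearly controllable, and $\bar a(k)$ is $a(k)$ times a nonzero number.
\item[(ii)] If $\bar\Psi=\Psi+O(3)$ and $a(k)\ne0$, then $\chi$ and $\chi'$ are $\id+O(2)$.
\item[(iii)] Let $2\le d<r$, let $\bar\Psi=\Psi+O(d+1)$, and let $\chi$ and $\chi'$ be $\id+O(d)$. With $Z_k$ as in \eqref{Zk}, there is a number $\kappa$ such that
\begin{equation}\label{star}
c_j(\partial_e\partial_{M^ke}Z_k)=d\kappa\,a_j(k)\left(c_j^{d-1}-c_{-1}^{d-1}-c_{n-1}^{d-1}\right),\qquad j=0,\dots,n-2.
\end{equation}
If $\kappa=0$, then $\chi$ and $\chi'$ are $\id+O(d+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Feedback preserves linear controllability. Let $L$ and $L'$ be the linear parts of $\chi$ and $\chi'$, so that $L'N=\bar NL$. For $0\le j\le n-1$, the form $l_j=\bar c_jL=\bar c_jL'$ depends on $x$ only, and $l_jN=l_{j+1}$ for $j\le n-2$. Hence $l_0(N^je)=0$ for $0\le j<n$. Therefore $l_j=\sigma c_j$ for one number $\sigma\ne0$.

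Both $\chi$ and $\chi'$ preserve the direction of $g_0$. By \eqref{pair}, there are functions $s_0,s_1$, nonzero at the origin, with
\begin{equation}\label{lines}
D\chi'\,g_0=s_0\,g_0,\qquad D\chi'\,g_k=s_1\,\bar g_k\circ\chi'+O(r).
\end{equation}
Taking brackets, we obtain
\begin{equation}\label{bracket}
D\chi'\,[g_0,g_k]=s_0s_1\,[g_0,\bar g_k]\circ\chi'+(g_0s_1)\,\bar g_k\circ\chi'-(g_ks_0)\,g_0+O(r-1).
\end{equation}
Applying $\bar c_j$ at the origin gives $\sigma a(k)=s_0(0)s_1(0)\bar a(k)$. This proves (i).

In (ii), $\bar N=N$, so we also have $c_{-1}L'=c_0LN^{-1}=\sigma c_{-1}$. Thus $L'=L=\sigma I$ and $s_0(0)=s_1(0)=\sigma$. Since $\bar a(k)=a(k)\ne0$, we get $\sigma=1$.

In (iii), let $Y$ and $Y'$ be the terms of degree $d$ in $\chi$ and $\chi'$. By \eqref{pair}, $Y'\circ N=NY$. For $0\le j\le n-1$, write $c_j(Y)=c_j(Y')=f_j(c_0,\dots,c_{n-1})$. Then
\[
f_j(c_1,\dots,c_n)=f_{j+1}(c_0,\dots,c_{n-1}),\qquad j=0,\dots,n-2.
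\]
If the last variable occurring in $f_0$ were $c_i$ with $i\ge1$, the left side for $j=n-1-i$ would contain $c_n$, which is impossible. Hence $f_j=\kappa c_j^d$. Also $c_{-1}(Y')=c_0(Y)\circ N^{-1}=\kappa c_{-1}^d$. In the coordinates $c_{-1},\dots,c_{n-1}$, we thus have
\[
Y'=\kappa\sum_{j=-1}^{n-1}c_j^d\,\frac{\partial}{\partial c_j}.
\]
In particular, $\kappa=0$ gives $Y'=Y=0$.

In these coordinates, $e$ and $Ne$ point along the first and last axes. So \eqref{lines} gives
\[
s_0=1+d\kappa c_{-1}^{d-1}+O(d),\qquad s_1=1+d\kappa c_{n-1}^{d-1}+O(d).
\]
It follows that $g_0s_1$ and $g_ks_0$ are $O(d-1)$. Using \eqref{Zk}, the terms of degree $d-1$ in \eqref{bracket} give
\[
DY'\,H(k)\equiv d\kappa\,(c_{-1}^{d-1}+c_{n-1}^{d-1})H(k)+\partial_e\partial_{Ne}Z_k\pmod{e,\ Ne}.
\]
Applying $c_j$ yields \eqref{star}.
\end{proof}

\begin{description}
\item[Remarks.] Pulled back by $\Psi^k$, the fields $g_k$ and $g_0$ span the kernels of $dx$ and $d\Phi_k$. Their bracket is the first obstruction in the linearization tests of \cite{Gr,Ja}. For the discrete quadratic Brunovsky form of \cite{Jin}, in which $x_i^+=x_{i+1}+\sum_{j\le i}\bar G_{ij}x_ju$ for $i<n$, this description shows that $a$ is proportional to $(\bar G_{11},\dots,\bar G_{n-1,1})$. The free parameter $\kappa$ in each degree is the discrete counterpart of one used by Tall and Respondek \cite{TR}, from whom we take the idea of following its effect on a higher degree.
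\end{description}

\subsection{Computation of $a(k)$}

Let $\theta_1,\dots,\theta_n$ be the eigenvalues of $\partial_x\Phi(0,0)$, and put $\theta_0=1$. In this subsection, we assume the following.
\begin{itemize}
\item[(D1)] $\Sigma$ is linearly controllable, and $\theta_1,\dots,\theta_n$ are multiplicatively independent.
\end{itemize}
Then $e=v_0+\dots+v_n$, where $v_i$ is an eigenvector of $M$ for $\theta_i$, and every $\Sigma_k$ is linearly controllable. Let $y_0=u,y_1,\dots,y_n$ be the complex coordinates in this basis.

For $i\ge1$, the relation $\theta_j\theta_l=\theta_i$ holds only for $\{j,l\}=\{0,i\}$. After adding quadratic terms to $y_1,\dots,y_n$, we therefore have the Poincar\'e normal form
\begin{equation}\label{normal}
y_i\circ\Psi=\theta_iy_i(1+\mu_iy_0)+O(3),\qquad
g_0=\frac{\partial}{\partial y_0}+\sum_{i=1}^n\Big(1+\sum_{j=0}^nq_{ij}y_j\Big)\frac{\partial}{\partial y_i}+O(2).
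\end{equation}
Here $\mu_i$ is the logarithmic derivative at $u=0$ of the $i$th eigenvalue along the curve of equilibria. Put $\rho_i=q_{i0}-q_{ii}$. We call $q$ \emph{trivial} if $q_{ij}=0$ for all distinct $i,j\ge1$ and $\rho_1=\dots=\rho_n$. The only freedom in the quadratic terms is $y_i\mapsto y_i(1+\nu_iy_0)$. It adds $\nu_i$ to $q_{i0}$ and $q_{ii}$, so it does not affect this notion.

\begin{definition}
$\Sigma$ is \emph{nondegenerate} if it satisfies (D1) and the following two conditions.
\begin{itemize}
\item[(D2)] $\mu_i\ne0$, and $\mu_i\ne\pm\mu_j$ for $i\ne j$.
\item[(D3)] $q$ is not trivial.
\end{itemize}
\end{definition}

Write $t_i=\theta_i^k$, so that $t_0=1$. We have $y_i\circ\Psi^k=t_iy_i(1+k\mu_iy_0)+O(3)$. For $i\ge1$, the $i$th component of $g_k$ is then
\[
t_i+k\mu_i(t_iy_0+y_i)+\sum_{j=0}^nq_{ij}\frac{t_i}{t_j}\,y_j+O(2).
\]
Hence $H_0(k)=0$ and
\begin{equation}\label{H}
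H_i(k)=k\mu_i(t_i+1)+H_i^q,\qquad
H_i^q=\rho_i(t_i-1)+\sum_{j\ne0,i}q_{ij}\Big(\frac{t_i}{t_j}-t_j\Big).
\end{equation}
By Lagrange interpolation,
\begin{equation}\label{lagr}
c_j(v_i)=\frac{t_i^j}{p'(t_i)},\qquad p(s)=\prod_{i=0}^n(s-t_i).
\end{equation}

\begin{definition}
Regard $k,t_1,\dots,t_n$ as independent variables. We define a linear operator $\X$ from $n$-vectors to $(n-1)$-vectors, and two vectors $h^\mu$ and $h^q$, by
\[
(\X h)_j=\sum_{i=1}^n\frac{t_i^j\,h_i}{\prod_{l\ne0,i}(t_i-t_l)}\quad(0\le j\le n-2),\qquad
h_i^\mu=\mu_i\frac{t_i+1}{t_i-1},\qquad h_i^q=\frac{H_i^q}{t_i-1}.
\]
We also put $\Delta=\prod_{0\le i<l\le n}(t_l-t_i)$, $P^\mu=\Delta\X h^\mu$, and $P^q=\Delta\X h^q$.
\end{definition}

By \eqref{H} and \eqref{lagr},
\begin{equation}\label{a}
a(k)=\X(kh^\mu+h^q),\qquad P(k):=\Delta\,a(k)=kP^\mu+P^q .
\end{equation}
The entries of $P^\mu$ and $P^q$ are Laurent polynomials, and the exponent of each $t_l$ in them lies between $-1$ and $n$. Wherever $t_1,\dots,t_n$ are distinct, $\X$ has rank $n-1$, and its kernel is spanned by $\one=(1,\dots,1)$. In particular, $\X h^q=0$ for trivial $q$, and $\X h^\mu=0$ only for $\mu=0$.

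\begin{lemma}\label{lem:par}
Let $\mu$ satisfy (D2), and let $\mu',q,q'$ be arbitrary.
\begin{itemize}
\item[(i)] If $\X h^{q}$ is parallel to $\X h^\mu$, then $q$ is trivial.
\item[(ii)] If $\X(kh^{\mu'}+h^{q'})$ is parallel to $\X(kh^\mu+h^q)$, there is a constant $\sigma$ such that $\mu'=\sigma\mu$ and $q'-\sigma q$ is trivial. The first vector is then $\sigma$ times the second.
\end{itemize}
\end{lemma}

\begin{proof}
(i) There is a rational function $f$ such that $h^q-fh^\mu$ is a multiple of $\one$. For $i\ne j$, this gives
\begin{equation}\label{Dij}
(t_j-1)H_i^q-(t_i-1)H_j^q=fD_{ij},\qquad
D_{ij}=\mu_i(t_i+1)(t_j-1)-\mu_j(t_j+1)(t_i-1).
\end{equation}
The polynomial $D_{ij}$ has degree one in each of $t_i,t_j$, and its $2\times2$ coefficient matrix has determinant $\pm4\mu_i\mu_j\ne0$. So it is irreducible. Thus $D_{12}$ and $D_{13}$ are coprime, and $f$ is a Laurent polynomial.

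Let $i,j,l\ge1$ be distinct. At $t_i=t_j=-1$, we have $D_{ij}=0$, and the coefficient of $t_l$ in \eqref{Dij} gives $q_{il}=q_{jl}$. At $t_i=1$, \eqref{Dij} gives
\[
f|_{t_i=1}=\frac1{2\mu_i}\sum_{l\ne0,i}q_{il}(t_l^{-1}-t_l).
\]
Comparing this with the same formula for $j$, at $t_i=t_j=1$, we get $q_{il}/\mu_i=q_{jl}/\mu_j$. Since $\mu_i\ne\mu_j$, it follows that $q_{il}=0$. As $n\ge3$, this covers every pair $i\ne l$. Now \eqref{Dij} at $t_i=t_j=-1$ gives $\rho_i=\rho_j$.

(ii) The coefficient of $k^2$ in the minors shows that $\one,h^\mu,h^{\mu'}$ are linearly dependent. In the independent variables $s_i=(t_i+1)/(t_i-1)$, a $3\times3$ minor of these vectors is a cyclic sum of terms $(\mu_i\mu_j'-\mu_j\mu_i')s_is_j$. Hence $\mu'=\sigma\mu$. Then $\X h^{q'-\sigma q}$ is parallel to $\X(kh^\mu+h^q)$ for all $k$, and so to $\X h^\mu$. Part (i) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:newt}
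Let $\mu$ satisfy (D2). For $j=0,1$, let $\Pi_j=\Newt(P_j^\mu)$, with support function $S_j$.
\begin{itemize}
\item[(i)] The common zeros of $P_0^\mu,\dots,P^\mu_{n-2}$ in $(\Cx\setminus\{0\})^n$ contain no hypersurface. The function $(\X h^\mu)_0$ has a simple pole along $t_1=t_2$.
\item[(ii)] $P_0^\mu$ and $P_1^\mu$ are nonzero, and $S_1(w)-S_0(w)$ is the second smallest of $w_1,\dots,w_n$.
\item[(iii)] $\Pi_j$ has dimension $n$, and it contains the exponents of $P_j^{\mu'}$ for every $\mu'\in\Cx^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Where $\Delta\ne0$, the common zeros satisfy $h_1^\mu=\dots=h_n^\mu$, so they lie on a curve. The function $(\X h^\mu)_0$ has a simple pole along $t_i=1$ because $\mu_i\ne0$. It has one along $t_i=t_l$ because $\mu_i\ne\mu_l$. So $P_0^\mu$ vanishes identically on no component of $\Delta=0$.

(ii) Take rationally independent $w_i$, numbered so that $w_1<\dots<w_n$. Put $t_i=s^{w_i}$ and let $s\to+\infty$. The $i$th denominator in $\X$ is asymptotic to $(-1)^{n-i}t_i^{i-1}t_{i+1}\cdots t_n$. For bounded $h$, we therefore have
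\begin{equation}\label{asym}
(\X h)_0=(-1)^n\,\frac{h_2-h_1+o(1)}{t_2t_3\cdots t_n},\qquad
(\X h)_1=(-1)^{n-1}\,\frac{h_3-h_2+o(1)}{t_3\cdots t_n}.
\end{equation}
Now $h_i^\mu$ tends to $\mu_i\operatorname{sign}w_i$, and these limits are distinct by (D2). Hence $P_1^\mu/P_0^\mu$ is asymptotic to a nonzero multiple of $t_2$. The claim follows from (E3) and continuity.

(iii) For any $\mu'$, \eqref{asym} shows that $P_j^{\mu'}$ grows no faster than $P_j^\mu$. This gives the inclusion. Taking all $w_i$ negative, we find the vertices $(0,0,1,\dots,n-2)$ of $\Pi_0$ and $(0,1,1,2,\dots,n-2)$ of $\Pi_1$, with all their permutations. Taking all $w_i$ positive adds $\one$ to these vertices. The differences of the vertices found therefore span $\R^n$ in both cases.
\end{proof}

\begin{lemma}\label{lem:k0}
Under (D1) and (D2), there is $k_0\ge1$ with $(n+2)k_0\le K$ such that $a(jk_0)\ne0$ for $j=1,\dots,n+2$, and any $n+1$ of the vectors $M^{jk_0}e$, $j=0,\dots,n+2$, are independent.
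\end{lemma}

\begin{proof}
Multiply $P_0(k)P_0(2k)\cdots P_0((n+2)k)$ by the $\binom{n+3}2$ determinants formed from the vectors $M^{jk}e$. Each factor is a nonzero Laurent polynomial in $(k,t)$. The product has degree at most $n+2$ in $k$. The exponent of each $t_l$ takes at most $(2n+3)\binom{n+3}2+1\le(n+3)^3$ values. By (E1) and (E2), the product is nonzero at some $k_0\le(n+3)^{3n+1}$.
\end{proof}

\subsection{Determination of the linear and quadratic terms}

\begin{theorem}\label{thm:two}
Let $\Sigma$ be nondegenerate. If $\Sigma_k$ and $\bar\Sigma_k$ are feedback equivalent to order two for $k=1,\dots,K$, then $\Sigma$ and $\bar\Sigma$ are state equivalent to order two.
\end{theorem}

\begin{proof}
\emph{Step 1: passing to all $k$.} We do not yet know that $\bar\Sigma$ satisfies (D1), so we define
\[
\bar P_j(k)=\det\big(e,\bar M^ke,\dots,\bar M^{(n-1)k}e,\ \bar M^{jk}\bar H(k)\big).
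\]
For $k\le K$, this is $\bar a_j(k)$ times the nonzero number $\det(e,\bar M^ke,\dots,\bar M^{nk}e)$. By Lemma \ref{lem:inv}(i), $\bar P(k)$ is parallel to $P(k)$ for $k\le K$, and $\bar P(k_0)\ne0$.

Put $\bar t_i=\bar\theta_i^k$. By \eqref{Hsum} and the Jordan form, the entries of $\bar H(k)$ are combinations of the $\bar t_i/\bar t_j$, $0\le i,j\le n$. Their coefficients are polynomials in $k$ of degree at most $3n+1$. So $\bar P_j$ has degree at most $n^2+3n+1$ in $k$, and exponents between $-1$ and $\binom n2+n-1$ in each $\bar t_i$. The minors of $P$ and $\bar P$ thus have size at most $2(n+2)^n(n+3)^{2n+2}\le K$. By (E1), $P(k)$ and $\bar P(k)$ are parallel for all $k$.

\emph{Step 2: $\bar\Sigma$ satisfies (D1).} Let $\bar\Gamma$ be the multiplicative group generated by the $\bar\theta_i$. Let $\Gamma$ be generated by $\bar\Gamma$ and the $\theta_i$, and let $m$ be the order of its torsion subgroup. The group $\Gamma^m$ of $m$th powers is free abelian.

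Put $k=k_0+ml$. Our sequences then lie in the ring spanned by the $l^\nu\omega^l$ with $\omega\in\Gamma^m$. By (E2), this is a polynomial ring in $l$ over a Laurent polynomial ring, hence a domain. In it, $P_0$, $P_1$ and the vector $\bar P$ are nonzero. Parallelism gives $\bar P_0\ne0$, $\bar P_1\ne0$, and $P_0\bar P_1=P_1\bar P_0$.

Fix $i$, and choose rationally independent $w_1,\dots,w_n$ with $w_i$ second smallest. Extend $\theta_j^m\mapsto w_j$ to an injective homomorphism $\Gamma^m\to\R$. For a nonzero element of the ring, consider the terms of highest degree in $l$, and select the $\omega$ with the largest image. This selection is multiplicative.

For $P_j$, the terms of highest degree come from $P_j^\mu$. By Lemma \ref{lem:newt}(ii), the selections for $P_1$ and $P_0$ have ratio $\theta_i^m$. The selections for $\bar P_1$ and $\bar P_0$ lie in $\bar\Gamma^m$. Hence $\theta_i^m\in\bar\Gamma^m$ for every $i$. So $\bar\Gamma$ has rank $n$, and its $n$ generators are multiplicatively independent. Moreover,
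\[
\theta_i=\zeta_i\prod_{j=1}^n\bar\theta_j^{E_{ij}},\qquad \zeta_i^m=1,
\]
for a nonsingular integer matrix $E$.

Formula \eqref{a} now applies to $\bar\Sigma$, and gives $\bar P$ up to a constant factor. Apply (E2) to the progressions $k\equiv0$ and $k\equiv1$ modulo $m$. In the independent variables $(k,\bar t)$, we find that the nonzero vectors
\begin{equation}\label{ident}
kP^\mu(t)+P^q(t)\quad\text{and}\quad kP^{\bar\mu}(\bar t)+P^{\bar q}(\bar t)
\end{equation}
are parallel, both for $t=\bar t^E$ and for $t=\zeta\bar t^E$. Here $(\bar t^E)_i=\prod_j\bar t_j^{E_{ij}}$, and $\zeta$ acts entry by entry.

\emph{Step 3: $E$ is a permutation matrix.} If $\bar\mu=0$, the second vector in \eqref{ident} does not contain $k$. Then $P^q$ is parallel to $P^\mu$, contrary to (D3) and Lemma \ref{lem:par}(i). So $\bar\mu\ne0$, and the coefficient of $k^2$ in the minors gives
\[
P^{\bar\mu}(\bar t)=f(\bar t)\,P^\mu(\bar t^E)
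\]
for a rational function $f\ne0$. The map $\bar t\mapsto\bar t^E$ is a finite covering of $(\Cx\setminus\{0\})^n$. By Lemma \ref{lem:newt}(i), the entries of $P^\mu(\bar t^E)$ have no common factor other than units, so $f$ is a Laurent polynomial. By (E3) and Lemma \ref{lem:newt}(iii),
\[
\Newt(f)+E^T\Pi_j\subset\Pi_j,\qquad j=0,1.
\]
Since $|\det E|\ge1$ and $\Pi_j$ has positive volume, $\Newt(f)$ is a point and both inclusions are equalities. Subtracting support functions gives
\[
(S_1-S_0)(Ew)=(S_1-S_0)(w).
\]
By Lemma \ref{lem:newt}(ii), the linear pieces of the right side are the $n$ coordinate functions, and those of the left side are the rows of $E$. So $E$ is a permutation matrix. After renumbering the $\bar\theta_i$, we have $E=I$.

\emph{Step 4: the coefficients agree.} Lemma \ref{lem:par}(ii), applied to \eqref{ident} with $t=\bar t$, shows that $\bar\mu=\sigma\mu$ with $\sigma\ne0$, and that $\bar q-\sigma q$ is trivial. The case $t=\zeta\bar t$ then shows that $P_1^\mu/P_0^\mu$ is invariant under $t\mapsto\zeta t$. For suitable $w$, its leading term is a multiple of any prescribed $t_i$. Hence all $\zeta_i=1$, and $\bar\theta=\theta$.

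Complex conjugation permutes the entries of $\mu$ and of $\bar\mu$ in the same way as those of $\theta$, so $\sigma$ is real. Multiplying $(\bar x,\bar u)$ by $\sigma$ divides $\bar\mu$ and $\bar q$ by $\sigma$. Two real controllable single-input pairs with the same eigenvalues are similar. After a linear state transformation, we may therefore assume that $\bar M=M$, that $\bar\mu=\mu$, and that $\bar q-q$ is trivial.

In the coordinates \eqref{normal}, consider the map
\[
\bar y_i=y_i(1+\nu_iy_0)\quad(0\le i\le n),\qquad
\nu_0=\tfrac12(\rho_1-\bar\rho_1),\qquad \nu_i=\bar q_{ii}-q_{ii}\quad(i\ge1).
\]
It conjugates $\Psi$ to $\bar\Psi$ modulo $O(3)$. It carries the field $g_0$ of $\Sigma$ to $1+2\nu_0y_0$ times that of $\bar\Sigma$, modulo $O(2)$. In the coordinates $(x,u)$, it is thus $\id+Z+O(3)$, where $Z$ is quadratic, its $x$-component does not contain $u$, and its $u$-component is $\nu_0u^2$. The conjugacy condition is a real inhomogeneous linear equation for $Z$. Hence $\id+\operatorname{Re}Z$ is the required state transformation.
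\end{proof}

\subsection{Determination of the higher terms}

\begin{lemma}\label{lem:web}
Let $e_0,\dots,e_{n+2}\in\R^{n+1}$, with any $n+1$ of them independent, and write $\partial_j=\partial_{e_j}$.
\begin{itemize}
\item[(i)] Let $W_0,\dots,W_{n+2}$ be homogeneous polynomial vector fields of one degree, at least three. Suppose that $\partial_i\partial_j(W_j-W_i)\in\spn(e_i,e_j)$ for all $i,j$. Then some homogeneous field $Z$ of that degree satisfies $\partial_j(W_j-Z)\in\spn(e_j)$ for all $j$.
\item[(ii)] If $Z$ is homogeneous of degree at least two, and $\partial_jZ\in\spn(e_j)$ for $j=1,\dots,n+2$, then $Z=0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following observation. Let $f_i$, $i\in I$, be homogeneous of one positive degree. Suppose that $\partial_lf_i=\partial_if_l$ for $i,l\in I$, and that the $e_i$, $i\in I$, span the space. Then there is a homogeneous $f$ with $f_i=\partial_if$ for all $i\in I$. Indeed, the Poincar\'e lemma gives this for the indices of a basis. For another index $i$, the difference $f_i-\partial_if$ is then constant, hence zero.

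(i) Put $V_j=\partial_jW_j$. For $i\ne j$, write
\[
\partial_iV_j-\partial_jV_i=\beta_{ij}e_j-\beta_{ji}e_i .
\]
The $\beta_{ij}$ are homogeneous of positive degree. For distinct $i,j,l$, apply $\partial_l$ and sum cyclically. The left sides cancel, and the coefficient of $e_j$ gives $\partial_l\beta_{ij}=\partial_i\beta_{lj}$. By the observation, there is $\beta_j$ with $\beta_{ij}=\partial_i\beta_j$ for all $i\ne j$. Then
\[
\partial_i(V_j-\beta_je_j)=\partial_j(V_i-\beta_ie_i).
\]
The observation, applied to each component, gives $Z$ with $V_j-\beta_je_j=\partial_jZ$.

(ii) After rescaling the $e_j$, choose coordinates $\eta_i$ in which $e_1,\dots,e_{n+1}$ is the standard basis and $e_{n+2}=(1,\dots,1)$. Let $\nu$ be the degree of $Z$. The first $n+1$ conditions give $Z_i=\alpha_i\eta_i^\nu$. The last says that the functions $\alpha_i\eta_i^{\nu-1}$ are all equal. So they vanish.
\end{proof}

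\begin{theorem}\label{thm:dis}
Let $n\ge3$ and $2\le r\le\infty$. Let $\Sigma$ be a nondegenerate system \eqref{dis}, and let $\bar\Sigma$ be any system \eqref{dis} with $\partial_x\bar\Phi(0,0)$ invertible. If $\Sigma_k$ and $\bar\Sigma_k$ are feedback equivalent to order $r$ for $k=1,\dots,K$, then $\Sigma$ and $\bar\Sigma$ are state equivalent to order $r$. For $r=\infty$, the state transformation is analytic.
\end{theorem}

\begin{proof}
Let $\chi_k$ be the given equivalences. Call $k$ \emph{good} if $1\le k\le K$ and $a(k)\ne0$. We show by induction on $d$, for finite $d$ with $2\le d\le r$, that after a state transformation of $\bar\Sigma$,
\begin{equation}\label{ind}
\bar\Psi=\Psi+O(d+1),\qquad \chi_k=\id+O(d),\quad \chi_k'=\id+O(d)\quad\text{for all good }k.
\end{equation}
For $d=2$, this is Theorem \ref{thm:two} together with Lemma \ref{lem:inv}(ii).

Assume \eqref{ind} for some $d<r$, and define $Z_k$ by \eqref{Zk}. These fields have degree $d+1$ and zero $u$-component. For each good $k$, \eqref{star} holds with some number $\kappa_k$.

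\emph{Step 1: all $\kappa_k$ are governed by one constant.} Since $Mv_0=v_0$, the derivative $\partial_{v_0}$ commutes with $\LL$. Apply $\partial_{v_0}^{d-1}$ to \eqref{star}. By \eqref{Hsum}, the left side becomes $a_j'(k)$, where $a'$ is the vector $a$ of the quadratic system $(\id+\partial_{v_0}^{d-1}Z_1)\circ M$. This system satisfies (D1), so $a'=\X(kh^{\mu'}+h^{q'})$ for some $\mu',q'$. By \eqref{lagr}, we obtain
\[
a'(k)=-\frac{d!\,\kappa_k}{p'(1)^{d-1}}\;a(k)\qquad\text{for good }k.
\]
Thus $a'(k)$ and $a(k)$ are parallel for every $k\le K$, good or not. The minors of $\Delta a'$ and $\Delta a$ have size at most $3(2n+3)^n\le K$, so they vanish identically. By Lemma \ref{lem:par}(ii), $a'=\sigma a$ for a constant $\sigma$. Hence
\begin{equation}\label{kappa}
d!\,\kappa_k=-\sigma\,p'(1)^{d-1}\qquad\text{for good }k.
\end{equation}

\emph{Step 2: the constant is zero.} Apply $\partial_{v_0}^{d-2}\partial_{v_1}$ to \eqref{star} with $j=0$. By \eqref{lagr} and \eqref{kappa}, for good $k$,
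\begin{equation}\label{pole}
c_0(U(k))=-\sigma\,\frac{p'(1)}{p'(t_1)}\,\big(1-t_1^{-1}-t_1^{n-1}\big)\,a_0(k).
\end{equation}
Here
\[
U(k)=\sum_{i=0}^{k-1}\theta_1^{-i}M^iB(M^{-i}e,M^{k-i}e),
\]
and $B$ is the Hessian of the quadratic field $\partial_{v_0}^{d-2}\partial_{v_1}Z_1$. Summing geometric series, we see that the components of $U(k)$ are linear combinations of $t_j$, $kt_j$ and $t_l/(t_1t_j)$, with $0\le j,l\le n$.

Multiply \eqref{pole} by $\Delta^2p'(t_1)a_0(k)$. The resulting equation holds for every $k\le K$. It has degree at most two in $k$, and exponents between $-3$ and $3n$ in each $t_l$. Its size is thus at most $3(3n+4)^n\le K$, whatever the value of $d$. By (E1) and (E2), and because $a_0$ is a nonzero rational function, \eqref{pole} is an identity in $(k,t)$.

By \eqref{lagr}, the left side has at most a simple pole along $t_1=t_2$. On the right side, $1/p'(t_1)$ has a simple pole there, and so does $a_0$, by Lemma \ref{lem:newt}(i). The right side would have a double pole if $\sigma$ were nonzero. Hence $\sigma=0$, and $\kappa_k=0$ for all good $k$. For these $k$, Lemma \ref{lem:inv}(iii) shows that $\chi_k$ and $\chi_k'$ are $\id+O(d+1)$, and that
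\begin{equation}\label{flat}
\partial_e\partial_{M^ke}Z_k\in\spn(e,M^ke).
\end{equation}

\emph{Step 3: removing $Z_1$.} With $k_0$ from Lemma \ref{lem:k0}, put $e_j=M^{jk_0}e$ and $W_j=Z_{jk_0}$ for $0\le j\le n+2$, where $W_0=0$. For $i<j$, we have $W_j-W_i=\LL^{ik_0}W_{j-i}$, and $(j-i)k_0$ is good. So \eqref{flat} gives the hypothesis of Lemma \ref{lem:web}(i). We obtain $Z$ with $\partial_j(W_j-Z)\in\spn(e_j)$ for all $j$.

Since $W_{j+1}=W_1+\LL^{k_0}W_j$, the field $W_1+\LL^{k_0}Z$ has the same property for $j=1,\dots,n+2$. By Lemma \ref{lem:web}(ii), it equals $Z$. That is,
\[
(I+\LL+\dots+\LL^{k_0-1})\,(Z_1-Z+\LL Z)=0.
\]
The eigenvalues of $\LL$ are monomials in the $\theta_i^{\pm1}$, so none is a root of unity other than $1$. The first factor is therefore invertible, and
\[
Z_1=Z-\LL Z.
\]
The condition for $j=0$ says that the $x$-component of $Z$ does not contain $u$. The $u$-component of $Z$ is invariant under $M$, because that of $Z_1$ is zero. By (D1), it is a multiple of $u^{d+1}$. Hence $\id+Z$ is a state transformation, and
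\[
(\id+Z)^{-1}\circ\bar\Psi\circ(\id+Z)=\Psi+O(d+2).
\]
This changes $\chi_k$ and $\chi_k'$ only by $O(d+1)$, so \eqref{ind} holds for $d+1$. The theorem follows for finite $r$. For $r=\infty$, the successive transformations compose to a formal state transformation $(\phi(x),\psi(u))$ between the original systems.

\emph{Step 4: convergence.} Let $R(u_1,\dots,u_n)$ be the state that $\Sigma$ reaches from $0$ under the inputs $u_1,\dots,u_n$. By linear controllability, $R$ is a local analytic diffeomorphism. Define the analytic map $V(u_0,\dots,u_n)$ by requiring that $R(V)$ be the state reached under $u_0,\dots,u_n$. Then $V(0,u_1,\dots,u_n)=(u_1,\dots,u_n)$. As formal series,
\[
\phi(R(u_1,\dots,u_n))=\bar R(\psi(u_1),\dots,\psi(u_n)),\qquad
\psi(V_n(u_0,\dots,u_n))=\bar V_n(\psi(u_0),\dots,\psi(u_n)).
\]
Differentiate the second identity in $u_0$ at $(0,\dots,0,s)$. With $\gamma(s)=\partial_{u_0}V_n(0,\dots,0,s)$, we get
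\[
\gamma(s)\,\psi'(s)=\psi'(0)\,\bar\gamma(\psi(s)).
\]
By the Cayley--Hamilton theorem, $\gamma(0)=\pm\theta_1\cdots\theta_n\ne0$. So $\psi$ is the formal solution of a regular analytic initial value problem, and it converges. The first identity then shows that $\phi$ converges.
\end{proof}

\subsection{Discussions}

The converse of Theorem \ref{thm:dis} is immediate, since one state transformation serves for every $k$. For $r=\infty$, \eqref{ind} also shows that all the given $\chi_k$ with good $k$ equal the state transformation that we found. So they contain no feedback at all. The value $k=1$ alone is never enough, because $\bar\Sigma$ may be obtained from $\Sigma$ by a feedback that moves its eigenvalues.

\section{Determination of continuous systems}

For a continuous system \eqref{con}, let $\Psi_s$ be the flow of the vector field $\mathcal F=(F(x,u),0)$. The sampled model $\Sigma$ of period $T$ has $\Psi=\Psi_T$, and $\Sigma_k$ is the sampled model of period $kT$. We call $T>0$ \emph{nonresonant} if the numbers $\exp(T\lambda_i)$ are multiplicatively independent. Under (C1), all but countably many $T$ are nonresonant.

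\begin{lemma}\label{lem:samp}
If \eqref{quad} satisfies (C1)--(C3) and $T$ is nonresonant, then the sampled model of period $T$ is nondegenerate.
\end{lemma}

\begin{proof}
Since $(A,b)$ is controllable, $e$ has a nonzero component along each eigenvector of $J=D\mathcal F(0)$. The eigenvalues of $\exp(TJ)$ are distinct, so (D1) holds. We have $\mu_i=T\lambda_i'$, so (D2) holds.

By (C1), the coordinates in \eqref{normal} can be chosen so that the system reads $\dot y_i=(\lambda_i+\lambda_i'y_0)y_i+O(3)$. They then serve for every $\Psi_s$, with the same $q$. Suppose that $q$ is trivial, with all $\rho_i=\rho$. The computation leading to \eqref{H} shows that the $i$th component of $[g_0,(\Psi_s)_*g_0](0)$ is
\[
s\lambda_i'\,(\exp(s\lambda_i)+1)+\rho\,(\exp(s\lambda_i)-1).
\]
The derivative of this bracket at $s=0$ is $\partial_u^2\mathcal F(0)$, which vanishes for \eqref{quad}. Hence $2\lambda_i'+\rho\lambda_i=0$ for all $i$, contrary to (C3).
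\end{proof}

\begin{theorem}\label{thm:con}
Let $n\ge3$ and $2\le r\le\infty$. Let \eqref{quad} be analytic and linearly controllable, and satisfy (C1)--(C3). Let $\dot x=\bar F(x,u)$ be any analytic system \eqref{con}. Let $T$ be nonresonant, and suppose that the eigenvalues of both linear parts have imaginary parts in $(-\pi/T,\pi/T)$.

If the sampled models of the two systems are feedback equivalent to order $r$ for each of the periods $T,2T,\dots,KT$, then the two systems are state equivalent to order $r$. For $r=\infty$, they are analytically state equivalent.
\end{theorem}

\begin{proof}
Lemma \ref{lem:samp} and Theorem \ref{thm:dis} give a state transformation between the models of period $T$. It is polynomial for finite $r$ and analytic for $r=\infty$. State transformations commute with sampling, so we may assume that $\bar\Psi_T=\Psi_T+O(r+1)$. We claim that $\bar{\mathcal F}=\mathcal F+O(r+1)$.

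The matrices $TJ$ and $T\bar J$ are both the principal logarithm of $D\Psi_T(0)$, so $\bar J=J$. Suppose that the first nonzero homogeneous term $\delta$ of $\bar{\mathcal F}-\mathcal F$ has degree $d\le r$. The term of degree $d$ in $\bar\Psi_T-\Psi_T$ is
\[
\int_0^T\exp((T-s)J)\,\delta(\exp(sJ)z)\,ds.
\]
In linear eigencoordinates, this operation multiplies the monomial field $y^\alpha v_i$ by
\[
\exp(T\lambda_i)\int_0^T\exp(s\tau)\,ds,\qquad \tau=\sum_j\alpha_j\lambda_j-\lambda_i,\qquad \lambda_0=0.
\]
This factor vanishes only if $\tau\ne0$ and $\exp(T\tau)=1$, which nonresonance excludes. So the term of degree $d$ is nonzero, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let \eqref{quad} be as in Theorem \ref{thm:con}. An analytic system has sampled models feedback equivalent to those of \eqref{quad} for all small periods if and only if it is state equivalent to \eqref{quad}. In particular, this never happens for a system obtained from \eqref{quad} by a feedback $u=\alpha(x,\bar u)$ with $\alpha(0,0)=0$ and $\partial_x\alpha(0,0)\ne0$.
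\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:con} with a sufficiently small nonresonant $T$. The converse holds because sampling respects state transformations. For the last claim, a nonzero linear gain changes the characteristic polynomial of a controllable single-input pair.
\end{proof}

\begin{description}
\item[Remarks.] If both systems are affine in the input, then $\psi$ is linear. So they differ only by state coordinates and the scale of the input.

A term in $u^2$ can be allowed in \eqref{quad}. Let $f_i$ be the $v_i$-component of $\partial_u^2\mathcal F(0)$. The proof of Lemma \ref{lem:samp} then goes through if $\lambda_i'$ is replaced by $\lambda_i'-f_i/2$ in (C3).
\end{description}

\section{Algorithm and examples}

The hypotheses of Theorem \ref{thm:con} are read from the coefficients of \eqref{quad}, without computing any sampled model.

\begin{algorithm}\label{alg}
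Computation of the data in (C1)--(C3), for $A$ with simple nonzero eigenvalues.
\begin{description}
\item[Step 1] Compute the eigenvalues $\lambda_i$ of $A$, with left and right eigenvectors $l_i,r_i$ scaled so that $l_ir_i=1$.
\item[Step 2] Compute $\xi=-A^{-1}b$, the tangent to the curve of equilibria.
\item[Step 3] Form the matrix $A'$ whose $j$th row is $G_j+2\xi^TF_j$, where $G_j$ is the $j$th row of $G$.
\item[Step 4] Compute $\lambda_i'=l_iA'r_i$.
\end{description}
\end{algorithm}

Controllability and (C1) fail only on a countable union of proper algebraic sets of pairs $(A,b)$. For fixed $A,b,F_j$, the map $G\mapsto\lambda'$ is affine, and its complexification is onto. Hence (C2) and (C3) fail only on finitely many proper affine subspaces of matrices $G$. This justifies the words ``almost all'' in Section 1.

\begin{example}
Classify under sampling the systems
\[
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u+\sum_{j=1}^n(\alpha_j+\beta_ju)x_j.
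\]
\end{example}

\begin{proof}[Solution]
In continuous time, all of them are feedback equivalent to the linear Brunovsky form. The Jacobian at the equilibrium with input $u$ is the companion matrix with last row $\alpha+u\beta$. Hence
\[
\lambda_i'=\sum_{j=1}^n\beta_j\lambda_i^{j-1}\Big/\prod_{l\ne i}(\lambda_i-\lambda_l),
\]
and (C1)--(C3) hold for almost all $(\alpha,\beta)$.

A state equivalence preserves $\lambda$, and it preserves $\lambda'$ up to a nonzero factor. Conversely, scaling $(x,u)$ scales $\beta$. By Corollary \ref{cor}, for almost every $(\alpha,\beta)$, another member $(\bar\alpha,\bar\beta)$ has feedback equivalent sampled models for all small periods exactly when $\bar\alpha=\alpha$ and $\bar\beta$ is a nonzero multiple of $\beta$.
\end{proof}

\begin{example}
Show that (D2) cannot be dropped from Theorem \ref{thm:dis}, using
\[
x_1^+=\theta_1x_1+u+\big((\theta_2-1)x_2+u\big)^2,\qquad x_2^+=\theta_2x_2+u,\qquad x_3^+=\theta_3x_3+u,
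\]
with positive, multiplicatively independent $\theta_i$.
\end{example}

\begin{proof}[Solution]
Here (D1) holds and $\mu=0$. Fix $k$ and put $b_i=(t_i-1)/(\theta_i-1)$. Introduce states $\eta_0,\eta_1$ and an input $\eta_2$ by
\[
x_2=b_2(\eta_1-t_3\eta_0),\qquad x_3=b_3(\eta_1-t_2\eta_0),\qquad u=\eta_2-(t_2+t_3)\eta_1+t_2t_3\eta_0.
\]
In $\Sigma_k$, we then have $\eta_0^+=\eta_1$ and $\eta_1^+=\eta_2$.

While $u$ is held, the increments of $x_2$ form a geometric progression. So the quadratic term of $\Sigma_k$ is a positive multiple of $(x_2^+-x_2)^2$. Adding a linear function of $\eta_0,\eta_1$ to $x_1$ replaces the term $b_1u$ by $b_1(t_1-t_2)(t_1-t_3)\eta_0$. After scaling $x_1$ and $\eta$, the first equation becomes
\[
x_1^+=t_1x_1+\eta_0+\big(\eta_2-(1+t_3)\eta_1+t_3\eta_0\big)^2.
\]
Thus the feedback class of every $\Sigma_k$ is independent of $\theta_2$, while the state equivalence class of $\Sigma$ is not. The term $\eta_0\eta_2$ gives $a(k)\ne0$. So no $\Sigma_k$ is feedback linearizable, and (D3) holds by \eqref{a}.
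\end{proof}

\begin{example}
Show that a nonzero continuous quadratic Brunovsky form cannot replace (C1)--(C3), using the two systems
\[
\dot x_1=x_2+x_3^2,\qquad \dot x_2=x_3,\qquad \dot x_3=\pm x_3+u.
\]
\end{example}

\begin{proof}[Solution]
A linear feedback puts both in the type I form of \cite{KK,Jin}, with quadratic term $x_3^2$. Their eigenvalues differ, so they are not state equivalent.

Fix $T>0$. For the plus sign, let $(\eta_0,\eta_1)$ be Brunovsky coordinates of the sampled $(x_2,x_3)$-subsystem, with input $\eta_2$. Then $x_1^+-x_1$ is a quadratic polynomial $Q(\eta_0,\eta_1,\eta_2)$. Adding a function of $\eta_0,\eta_1$ to $x_1$ lets us shift the indices in any monomial. This reduces $Q$ to
\[
\tau\eta_0+\tau_0\eta_0^2+\tau_1\eta_0\eta_1+\tau_2\eta_0\eta_2,
\]
where $\tau$ is the sum of the coefficients of the $\eta_i$, and $\tau_j$ is the sum of those of the $\eta_i\eta_{i+j}$.

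The reversal $(x_2(s),x_3(s))\mapsto(x_2(T-s),-x_3(T-s))$ exchanges the constant-input trajectories of the two subsystems, and it preserves $\int_0^T(x_2+x_3^2)\,ds$. For the minus sign, take as Brunovsky coordinates the pair $(\eta_1,\eta_0)$ evaluated at $(x_2,-x_3)$. The increment of $x_1$ is then $Q$ with its arguments in reverse order. This has the same sums $\tau,\tau_j$. So the two sampled models are feedback equivalent for every $T$.
\end{proof}

\section{Conclusions}

We have related the continuous and discrete feedback classifications for single-input systems with $n\ge3$, under conditions on the linear and quadratic coefficients that hold almost everywhere. The argument had three parts: (i) one column of the discrete quadratic Brunovsky form was computed as a function of the holding time; (ii) its Newton polytopes determined the eigenvalues, after which the column determined the quadratic terms; (iii) a comparison of poles removed the free parameter in each higher degree, and the higher terms followed. For these systems, the feedback classes of finitely many suitably chosen sampled models form a complete invariant of state equivalence, apart from aliasing.

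Several questions remain. Our value of $K$ comes from a crude count of monomials, and we do not know the least number of periods. For $n=2$, the vector $a(k)$ has one entry, so its direction carries no information and our proof does not apply. We have not treated several inputs, nor classified the degenerate systems for which the conclusion fails.

\end{document}
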